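# A Semidefinite Approximation Algorithm for the Hitting Set Problem with Arbitrary Edge Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H$ be a hypergraph on $n$ vertices with edges of size at most $l$ and vertex degrees at most $\Delta$. For $l=O(\sqrt n)$ and $\Delta=O(n^{1/4})$, El Ouali, Fohlin and Srivastav (2013) approximated the minimum hitting set of $\mathcal H$ within $l(1-c/\Delta)$. The LP-based ratio of Saket and Sviridenko (2012) is $(l-1)(1-\mu)+1$, where $\mu=\Delta^{-1/(l-1)}$. We give a randomised algorithm, based on semidefinite programming and greedy repairing, which improves both ratios for every $l\ge2$ once $\Delta$ exceeds an absolute constant. As $\Delta\to\infty$, uniformly in $l$, its ratio is at most
$$l-\frac{l}{\ln\Delta}\Big(\ln\ln\Delta-\tfrac12\ln\ln\ln\Delta+1-\tfrac12\ln(4\pi)-o(1)\Big).$$
If $\mu\ge60/\ln\Delta$, it also achieves $(l-1)(1-\mu)+\min\{\mu,0.93\}+o(1)$. Assuming the unique games conjecture and $\mathcal{NP}\not\subseteq\mathcal{BPP}$, we prove that the distance of our ratio from $l$ is optimal up to a factor $1+o(1)$, uniformly over all edge sizes. Under the same assumptions every term displayed above is optimal for $l\le(\ln\Delta)^{1-\epsilon}$, where $\epsilon>0$ is fixed.

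**Keywords:** Approximation algorithms, hitting set, vertex cover, semidefinite programming, randomised rounding, unique games.

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices, edges of size at most $l$ and vertex degrees at most $\Delta$. A set $C\subseteq V$ which meets all edges is a hitting set, or vertex cover. We look for one of least cardinality or, more generally, least weight. In the language of set cover, $\Delta$ bounds the size of a set and $l$ bounds the frequency of an element. The ratio $l$ is classical [10], so we measure an algorithm with ratio $r$ by its *saving* $l-r$.

We first recall the lower bounds. Feige [8] established the logarithmic threshold for set cover, and Trevisan [24] derived hardness within $\ln\Delta-O(\ln\ln\Delta)$ for unrestricted $l$. For constant $l$ and unrestricted degree, Khot and Regev [15] excluded a constant saving under the unique games conjecture (UGC). Karthik and Minzer [12] recently obtained $\mathcal{NP}$-hardness for $l\ge4$. Under the UGC, Austrin, Khot and Safra [1] bounded the saving in graphs by $(2+o(1))\frac{\ln\ln\Delta}{\ln\Delta}$, and Bansal and Khot [3] gave a bound of the same order for each constant $l$.

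On the algorithmic side, the greedy algorithm has ratio $H(\Delta)=\sum_{i\le\Delta}1/i$ [4], which local search lowers by an additive constant for unit weights [6]. After work of Krivelevich [16] and Okun [20], Saket and Sviridenko [22] obtained the ratio
$$(l-1)\big(1-\Delta^{-1/(l-1)}\big)+1 \tag{1}$$
for all $l$ and $\Delta$ by LP rounding. El Ouali, Fohlin and Srivastav [7] also studied non-constant parameters. Their main theorem gives a saving of $cl/\Delta$ for $l=O(\sqrt n)$ and $\Delta=O(n^{1/4})$. With semidefinite programming, Halperin [9] obtained the saving $(2-o(1))\frac{\ln\ln\Delta}{\ln\Delta}$ in graphs. For hypergraphs he states the saving $(1-o(1))\,l(l-1)\frac{\ln\ln\Delta}{\ln\Delta}$, under the restriction $l^3=o\big(\frac{\ln\ln\Delta}{\ln\ln\ln\Delta}\big)$. We return to this coefficient below.

**Our Results.** We assume that $\Delta$ exceeds an absolute constant, and impose no relation between $l$, $\Delta$ and $n$. With $\bar\Phi$ the upper tail of the standard normal distribution, put
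$$L:=\ln\Delta,\qquad \mu:=\Delta^{-1/(l-1)},\qquad \psi:=\min_{t\ge0}\Big(\frac{t^2}{2L}+\bar\Phi(t)\Big). \tag{2}$$

In Section 4.1 we obtain the saving $l\psi\,(1-13\ln L/L)$ for every $l$, where $\psi\sim\ln L/L$. So the term $c/\Delta$ of [7] is replaced by $(1-o(1))\ln\ln\Delta/\ln\Delta$. For $l\approx\sqrt L$, for example, we save about $\ln L/\sqrt L$, whereas (1) saves $e^{-(1+o(1))\sqrt L}$.

In Section 4.2 we treat $\mu\ge60/L$, which roughly means $l\ge L/\ln L$. Here we replace the final summand $1$ of (1) by $\min\{\mu,0.93\}+23/l$. For $\Delta=l^{l/2}$, for example, the ratio drops from $l-\sqrt l+o(1)$ to $l-\sqrt l-1+o(1)$, which is below the integrality gap of the LP. Together the two bounds improve (1) for every $l$. When $l$ is of order $L^2$ or larger, the greedy-type algorithms can be better than ours, and we claim no improvement over them there.

In Section 5 we assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. We show that, uniformly in $l$, the best possible saving is asymptotically
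$$l\psi\quad\text{if }\mu<60/L,\qquad\qquad 1+(l-1)\mu\quad\text{if }\mu\ge60/L .$$
For $l=o\big(L/(\ln L\ln\ln L)\big)$ we determine it up to $o(l/L)$. Even for graphs this is two orders more precise than [1,9].

For constant $l\ge3$ our lower bound conflicts with the coefficient $l(l-1)$ stated in [9] and quoted in [7]. Under the two assumptions, the correct coefficient is $l$. None of our proofs uses that statement.

Several ingredients come from earlier work. Rounding by Gaussian thresholds goes back to Karger, Motwani and Sudan [11], and Halperin [9] applied it to a similar relaxation of vertex cover. Independent rounding followed by repairing is the scheme of [7,22]. The lower bound uses the reduction scheme of [14], random sparsening as in [1,24] and, for large edges, the pairwise independence idea of Austrin and Mossel [2]. Its analytic part adapts the Hessian calculations of Mossel and Neeman [17,18] and the induction of De, Mossel and Neeman [5].

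Section 2 collects notation and tools. Section 3 describes the algorithm and Section 4 analyses it. Section 5 contains the lower bounds, and Section 6 lists open questions.

## 2 Preliminaries and Definitions

**Hypergraphs.** An *$(l,\Delta)$-hypergraph* has non-empty edges of size at most $l$ and degrees at most $\Delta$. Vertices carry weights $w_v\ge0$, and $\mathrm{Opt}$ is the least weight of a hitting set. Throughout, $l\ge2$ and $\Delta\ge\Delta_0$ for a sufficiently large absolute constant $\Delta_0$. Unless stated otherwise, asymptotic notation refers to $\Delta\to\infty$ and is uniform in $l$. We use the following form of the greedy bound, with $H(0)=0$.

**Theorem 1 ([4]).** *Let $x\ge0$ satisfy $\sum_{v\in E}x_v\ge1$ for every edge $E$ of a hypergraph with degrees $d(v)$. The weighted greedy algorithm returns a hitting set of weight at most $\sum_vH(d(v))\,w_vx_v$.*

**Gaussian Estimates.** Let $\varphi$ and $\Phi=1-\bar\Phi$ be the standard normal density and distribution function, and let $t(q):=\bar\Phi^{-1}(q)$. For $t>0$,
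$$\bar\Phi(t)\le e^{-t^2/2},\qquad \frac{t}{1+t^2}\,\varphi(t)\le\bar\Phi(t)\le\frac{\varphi(t)}t. \tag{3}$$

**Lemma 1.** *We have $L\psi=\ln L-\frac12\ln\ln L+1-\frac12\ln(4\pi)+o(1)$. In particular $1/L\le\psi\le2\ln L/L$. The minimiser $t_0$ in (2) satisfies $1\le t_0^2\le2\ln L$.*

*Proof.* The derivative $t/L-\varphi(t)$ increases on $[0,\infty)$ and is negative at $0$. So $\varphi(t_0)=t_0/L$, that is, $t_0^2/2+\ln t_0=\ln L-\frac12\ln(2\pi)$. This gives the bounds on $t_0$, and $\ln t_0=\frac12\ln(2\ln L)+o(1)$. By (3), $\bar\Phi(t_0)=(1+o(1))/L$. Substituting into (2) finishes the proof. □

**Theorem 2 (Slepian [23]).** *If $(G_1,\dots,G_l)$ is a centred Gaussian vector with $\mathbb E(G_iG_j)\le0$ for $i\ne j$, then $\Pr(G_i\le t_i\text{ for all }i)\le\prod_i\Pr(G_i\le t_i)$ for all real $t_1,\dots,t_l$.*

**Functions on the Cube.** Give $\{0,1\}^K$ the product measure in which each bit is $1$ with probability $p$. Write $h=\sum_{S\subseteq[K]}\hat h(S)\phi_S$ in the orthonormal product basis. The influence of coordinate $k$ is $\mathrm{Inf}_k(h)=\sum_{S\ni k}\hat h(S)^2$, a convex function of $h$. For $\kappa\in(0,1)$, the noise operator $T=T_{1-\kappa}$ averages over resampling each bit independently with probability $\kappa$. It multiplies $\hat h(S)$ by $(1-\kappa)^{|S|}$. Hence, for $h$ with values in $[0,1]$,
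$$\sum_k\mathrm{Inf}_k(Th)\le\max_{j\ge0}\,j(1-\kappa)^{2j}\le1/\kappa. \tag{4}$$

**Theorem 3 (Hypercontractivity, see [19, Chapter 10]).** *For all $p,\kappa\in(0,1)$ there is a $\delta\in(0,1]$ such that $\|Th\|_{2+\delta}\le\|h\|_2$ for all $K$ and all $h:\{0,1\}^K\to\mathbb R$.*

**Unique Games.** A unique game is a bipartite multigraph $(U,W,\mathcal F)$ with a permutation $\pi_e$ of $[K]$ for each constraint $e=(a,b)\in\mathcal F$, where $a\in U$ and $b\in W$. A labelling $\sigma:U\cup W\to[K]$ satisfies $e$ if $\pi_e(\sigma(b))=\sigma(a)$. The value of the game is the largest fraction of constraints satisfied by one labelling. The UGC [13] asserts that for every small $\zeta>0$ there is a $K$ for which it is $\mathcal{NP}$-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced in [21]. We keep it as an explicit hypothesis.

## 3 The Randomised Algorithm

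We use the following relaxation, with a unit vector $z_0$ and a vector $z_v$ for each vertex. Sums over $u\ne v$ always run over ordered pairs.

$$
\begin{aligned}
\text{(SDP-HS)}\qquad\min\ &\sum_{v\in V}w_vx_v\\
&\langle z_v,z_0\rangle=\|z_v\|^2=x_v&&\text{for all }v\in V,\\
&\langle z_u,z_v\rangle\ge0&&\text{for all }u,v\in V,\\
&\sum_{u\ne v\in E}\langle z_u,z_v\rangle\le l\Big(\sum_{v\in E}x_v-1\Big)&&\text{for all }E\in\mathcal E.
\end{aligned}
$$

Given a hitting set, put $z_v=z_0$ on it and $z_v=0$ elsewhere. For an edge hit $k$ times the last constraint reads $k(k-1)\le l(k-1)$, which holds for $1\le k\le l$. So the optimal value $\mathrm{Opt}^*$ is at most $\mathrm{Opt}$. As is customary, we treat the solution of the semidefinite program and the sampling of Gaussians as exact.

**Lemma 2.** *For a feasible solution put $y_v:=z_v-x_vz_0$. Then $\|y_v\|^2=x_v(1-x_v)$ and $\langle y_u,y_v\rangle=\langle z_u,z_v\rangle-x_ux_v$. For every edge $E$, with $s:=\sum_{v\in E}x_v$,*
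$$s\ge1\qquad\text{and}\qquad\Big\|\sum_{v\in E}y_v\Big\|^2\le(l-1)(s-1).$$

*Proof.* The identities follow by expanding. The left side of the edge constraint is non-negative, so $s\ge1$. Finally,
$$\Big\|\sum_{v\in E}y_v\Big\|^2=\Big\|\sum_{v\in E}z_v\Big\|^2-s^2\le s+l(s-1)-s^2=(s-1)(l-s).\qquad\square$$

**Algorithm 1.** HS-$\mathcal H$

*Input:* A weighted $(l,\Delta)$-hypergraph, a scaling factor $\rho>1$, and one of the rules R1, R2, R3. Rule R2 has parameters $\Lambda>0$ and $q_*<1$.

*Output:* A hitting set $C$.

1. Solve SDP-HS and set $q_v:=\max\{0,1-\rho x_v\}$.
2. Draw a standard Gaussian vector $g$ and set $g_v:=\langle g,y_v\rangle$.
3. If $q_v=0$, set $Q_v:=0$. Otherwise define $Q_v$ by the chosen rule.
   - **R1.** $Q_v:=1$ if $g_v\ge b_v$, and $Q_v:=0$ if not. Here $b_v:=\|y_v\|\,t(q_v)$ for $q_v<1$, and $b_v:=0$ for $q_v=1$.
   - **R2.** $Q_v:=\min\{1,\ q_v\exp(\sqrt{2\Lambda}\,g_v-\Lambda\|y_v\|^2)\}$ if $q_v\le q_*$, and $Q_v:=q_v$ if not.
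   - **R3.** $Q_v:=q_v$.
4. (Rounding) Given $g$, put each vertex $v$ into $C_0$ independently with probability $1-Q_v$.
5. (Repairing) Run the weighted greedy algorithm on the edges missed by $C_0$. Return the union $C$ of its output and $C_0$.

The rules are motivated by Lemma 2. An edge with $s$ noticeably above $1$ is likely to be hit because its variables are large. If $s$ is close to $1$, the $g_v$ of the edge are negatively correlated on average, so they are rarely all large. Rule R1 uses this correlation at full strength. On large edges, however, the correlation can also be positive and harmful. Rule R2 therefore uses it weakly, and we choose $\Lambda$ so that the two effects of $s$ cancel exactly. Rule R3 is needed only when $\mu$ is close to $1$.

## 4 Analysis of the Algorithm HS-$\mathcal H$

The analysis needs one estimate for vertices and one for edges.

**Lemma 3.** *Suppose that $\Pr(v\in C_0)\le rx_v$ for all $v\in V$ and $\Pr(E\cap C_0=\emptyset)\le M/\Delta$ for all $E\in\mathcal E$. Then*
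$$\mathbb E(w(C))\le\Big(r+\min\Big\{M,\frac{1+M}2\Big\}\Big)\mathrm{Opt}^*.$$

*Proof.* Let $d'(v)$ be the number of missed edges containing $v$, so $\mathbb E(d'(v))\le M$. By Lemma 2 and Theorem 1, repairing costs at most $\sum_vH(d'(v))w_vx_v$. Now use $H(k)\le\min\{k,(1+k)/2\}$ for integers $k\ge0$. □

All expected ratios below are $O(l)$. By Markov's inequality, the best of $O(nl^2L^2)$ runs exceeds the bound on the expected ratio by at most $1/(lL^2)$, with probability at least $1-2^{-n}$. Theorems 4 and 5 refer to this repeated algorithm, whose running time is polynomial in the input size, $l$ and $L$.

Two conventions apply when we bound the probability that an edge $E$ is missed. First, we assume $q_v>0$, that is $x_v<1/\rho$, for all $v\in E$, since otherwise $E$ is always hit. Second, we fill $E$ up to exactly $l$ vertices with dummies having $z_v=0$. A dummy has $Q_v=1$ under every rule and does not affect the constraints. Thus
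$$\sum_{v\in E}q_v=l-\rho s. \tag{5}$$

### 4.1 Hypergraphs with Arbitrary Edge Size

**Theorem 4.** *Let $l\ge2$ and $\Delta\ge\Delta_0$. On every weighted $(l,\Delta)$-hypergraph, HS-$\mathcal H$ with suitable parameters returns, with probability at least $1-2^{-n}$, a hitting set $C$ with*
$$w(C)\le l\Big(1-\psi\Big(1-\frac{13\ln L}{L}\Big)\Big)\mathrm{Opt}.$$

*Proof.* Put $\epsilon:=12\ln L/L$ and $d:=(1-\epsilon)\psi$, and use rule R1 with $\rho:=l(1-d)\ge4/3$. If $0<q_v<1$, then $y_v\ne0$ and $g_v/\|y_v\|$ is standard normal, so $\Pr(v\notin C_0)=q_v$. The same holds for $q_v\in\{0,1\}$. Hence $\Pr(v\in C_0)\le\rho x_v$.

Fix an edge $E$ and let $\bar q$ be the average of its $l$ values $q_v$. By (5), $\bar q=1-(1-d)s$. So
$$0<\bar q\le d,\qquad s-1=\frac{d-\bar q}{1-d}. \tag{6}$$
Put $\bar t:=t(\bar q)$ and $\gamma:=\sqrt{\rho-1}/\rho$. Note that $\bar t\ge t(d)$, which tends to infinity with $\Delta$.

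**Claim 1.** $B:=\sum_{v\in E}b_v\ge\gamma l(1-\bar q)\bar t$.

*Proof of Claim 1.* Let $f(q):=(1-q)t(q)$. Writing $t=t(q)$, we have
$$f'(q)=-t-\frac{1-q}{\varphi(t)},\qquad f''(q)=\frac2{\varphi(t)}+\frac{(1-q)t}{\varphi(t)^2}.$$
So $f$ is convex on $(0,\frac12]$. Let $\lambda$ be its tangent at $\bar q$. Since $\sum_{v\in E}\lambda(q_v)=lf(\bar q)$, it suffices to show $b_v\ge\gamma\lambda(q_v)$ for each $v\in E$.

Let $q_v\le\frac12$. Then $t(q_v)\ge0$ and
$$\|y_v\|^2=x_v(1-x_v)\ge\frac{1-q_v}\rho\Big(1-\frac1\rho\Big)\ge\gamma^2(1-q_v)^2.$$
Hence $b_v\ge\gamma f(q_v)\ge\gamma\lambda(q_v)$.

Let $\frac12<q_v<1$. By (3), $t(q_v)^2\le2\ln\frac1{1-q_v}$, so
$$b_v^2\le\frac{2(1-q_v)}\rho\ln\frac1{1-q_v}\le\frac1\rho\le4\gamma^2.$$
Thus $b_v\ge-2\gamma$, which also holds for $q_v=1$. On the other hand $\bar q\le\frac14$ and $f'(\bar q)\le-1/(2\varphi(\bar t))$. As $\bar t$ is large, every $q\ge\frac12$ satisfies $\lambda(q)\le\bar t-1/(8\varphi(\bar t))\le-2$. This proves Claim 1.

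**Claim 2.** $\Pr(E\cap C_0=\emptyset)\le L^{-2}/\Delta$.

*Proof of Claim 2.* If $E$ is missed, then $\sum_{v\in E}g_v\ge B>0$. This sum is a centred Gaussian, say of variance $\sigma^2$, and we may assume $\sigma>0$. The definition of $\psi$ gives $\psi\le\bar t^2/(2L)+\bar q$. Therefore
$$d-\bar q\le(1-\epsilon)(\psi-\bar q)\le(1-\epsilon)\frac{\bar t^2}{2L},$$
and Lemma 2 and (6) yield
$$\sigma^2\le\frac{(l-1)(1-\epsilon)\bar t^2}{2L(1-d)}.$$
Further, $\gamma^2l^2\ge\rho-1\ge(l-1)(1-2d)$. So Claim 1 gives $B^2\ge(l-1)(1-2d)(1-d)^2\bar t^2$. By Lemma 1, $5d\le10\ln L/L\le\epsilon$, and we obtain
$$\frac{B^2}{2\sigma^2}\ge\frac{1-5d}{1-\epsilon}\,L\ge(1+\epsilon-5d)L\ge L+2\ln L.$$
Now (3) proves Claim 2.

By Lemma 3 the expected ratio is at most $l(1-d)+L^{-2}$, and repetition adds at most $L^{-2}$. Since $2L^{-2}\le l\psi\ln L/L$, the theorem follows. □

*Remark 1.* With Lemma 1, Theorem 4 gives the first ratio in the abstract. If $\mu<60/L$, the saving in (1) is less than $60\,l/L$. So in this range our saving is larger by a factor $\Omega(\ln\ln\Delta)$.

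### 4.2 Hypergraphs with Large Edges

**Theorem 5.** *Let $\Delta\ge\Delta_0$ and $\mu\ge60/L$. On every weighted $(l,\Delta)$-hypergraph, HS-$\mathcal H$ with suitable parameters returns, with probability at least $1-2^{-n}$, a hitting set $C$ with*
$$w(C)\le\Big((l-1)(1-\mu)+\min\{\mu,0.93\}+\frac{23}l\Big)\mathrm{Opt}.$$

*Proof.* The assumption implies $L/(l-1)\le\ln L$. Hence
$$l\ge\frac L{\ln L}\qquad\text{and}\qquad l\mu\ge\frac{60}{\ln L}. \tag{7}$$
In particular $l$ is large.

*Case 1: $\mu\le0.93$.* Use rule R2 with
$$\rho:=\frac{l^2(1-\mu)+1}{l+1},\qquad\Lambda:=\frac\rho{l\mu},\qquad q_*:=\Big(\sqrt\mu+\sqrt{2/l}\Big)^2.$$
Then $1<\rho\le(l-1)(1-\mu)+2/l\le l$ and $q_*\le0.95$. Call $v$ *active* if $0<q_v\le q_*$.

**Claim 3.** $\Pr(v\in C_0)\le(\rho+20/l)x_v$ for all $v\in V$.

*Proof of Claim 3.* This is clear unless $v$ is active. For active $v$ let $Z:=q_v\exp(\sqrt{2\Lambda}\,g_v-\Lambda\|y_v\|^2)$. Then $\mathbb E(Z)=q_v$, so
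$$\Pr(v\in C_0)=1-\mathbb E(\min\{1,Z\})=\rho x_v+\mathbb E((Z-1)_+).$$
Since $x_v=(1-q_v)/\rho\ge1/(20l)$, it suffices to show $\mathbb E((Z-1)_+)\le l^{-2}$. We have $\Lambda\|y_v\|^2\le\Lambda/\rho=1/(l\mu)$. So for every real $k\ge1$,
$$\mathbb E((Z-1)_+)\le\mathbb E(Z^k)\le q_*^{\,k}\exp\Big(\frac{k(k-1)}{l\mu}\Big).$$
If $\mu\ge l^{-1/2}$, take $k=l^{1/4}$. The right side is then at most $e\cdot0.95^{\,l^{1/4}}\le l^{-2}$. If $\mu<l^{-1/2}$, then $q_*\le2\mu+4/l\le3l^{-1/2}$, and we take $k=6$. By (7) the right side is at most $3^6l^{-3}\sqrt L\le l^{-2}$. This proves Claim 3.

**Claim 4.** $\Pr(E\cap C_0=\emptyset)\le\mu^l$ for all $E\in\mathcal E$.

*Proof of Claim 4.* Let $A$ be the set of active vertices of $E$, and let $j:=l-|A|$. Dropping the truncation in R2 and integrating over $g$ gives
$$\Pr(E\cap C_0=\emptyset)=\mathbb E\Big(\prod_{v\in E}Q_v\Big)\le\Big(\prod_{v\in E}q_v\Big)\exp\Big(\Lambda\sum_{u\ne v\in A}\langle y_u,y_v\rangle\Big). \tag{8}$$

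For the product we use $\ln u\le2\sqrt u-2=(u-1)-(\sqrt u-1)^2$ with $u=q_v/\mu$. Each of the $j$ vertices outside $A$ has $q_v>q_*$, and hence $(\sqrt u-1)^2\ge2/(l\mu)$. With (5) we get
$$\sum_{v\in E}\ln\frac{q_v}\mu\le\frac1\mu\Big(l(1-\mu)-\rho s-\frac{2j}l\Big). \tag{9}$$

For the exponent let $s_A:=\sum_{v\in A}x_v$. All $x_v$ in $E$ are below $1/\rho$, so $s_A\ge1-j/\rho$ and
$$\sum_{u\ne v\in A}x_ux_v\ge s_A^2-\frac{s_A}\rho\ge\Big(2-\frac1\rho\Big)s_A-1\ge1-\frac1\rho-\frac{2j}\rho.$$
The non-negativity constraints and the edge constraint give $\sum_{u\ne v\in A}\langle z_u,z_v\rangle\le l(s-1)$. By Lemma 2,
$$\Lambda\sum_{u\ne v\in A}\langle y_u,y_v\rangle\le\frac1\mu\Big(\rho(s-1)-\frac{\rho-1}l+\frac{2j}l\Big). \tag{10}$$

When we add (9) and (10), both $s$ and $j$ cancel. What remains is $\frac1\mu\big(l(1-\mu)-\rho-\frac{\rho-1}l\big)$, which is zero by the choice of $\rho$. With (8) this proves Claim 4.

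Since $\Delta\mu^l=\mu$, Lemma 3 bounds the expected ratio by $\rho+20/l+\mu\le(l-1)(1-\mu)+\mu+22/l$.

*Case 2: $\mu>0.93$.* Use rule R3 with $\rho:=l\big(1-(2/\Delta)^{1/l}\big)>1$. By (5) and the inequality of arithmetic and geometric means, an edge is missed with probability at most $(1-\rho/l)^l=2/\Delta$. Moreover $(2/\Delta)^{1/l}\ge2^{1/l}\mu\ge\mu(1+\frac{\ln2}l)$. By Lemma 3 the expected ratio is at most
$$\rho+\tfrac32\le(l-1)(1-\mu)+\tfrac52-(1+\ln2)\mu\le(l-1)(1-\mu)+0.93.$$

In both cases repetition adds at most $1/l$. □

*Remark 2.* In its whole range, Theorem 5 improves (1) by at least $0.07-o(1)$. If in addition $l=o(\ln\Delta)$, then $\mu\to0$ and the improvement is $1-o(1)$.

## 5 Optimality of the Approximation Ratios

In this section $l$ and $\Delta$ are fixed while the instance grows, and all weights are $1$.

### 5.1 A Distribution on Edges

Let $0<\theta\le1$ with $\theta<l-1$, and put $p:=1/(l-\theta)$ and $\alpha:=\theta p/(l-1)$. Define a distribution $\mathcal D$ on $\{0,1\}^l$ as follows. With probability $\alpha$ take the all-ones vector, and otherwise take a uniformly random vector with exactly one $1$. The zero vector never occurs. Each bit has mean $\alpha+(1-\alpha)/l=p$, and the correlation matrix $\Sigma$ of the bits has off-diagonal entries
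$$\Sigma_{ij}=\frac{\alpha-p^2}{p(1-p)}=-\frac{1-\theta}{l-1}\le0.$$
Its eigenvalues are $\theta$ and $(l-\theta)/(l-1)$, so it is positive definite.

Let $G$ be a centred Gaussian vector with covariance $\Sigma$. For $u\in[0,1]^l$ and $\nu\in[0,1]$ define
$$J(u):=\Pr(\Phi(G_i)\le u_i\text{ for all }i),\qquad\Gamma_\theta(\nu):=J(\nu,\dots,\nu).$$
The function $J$ is smooth on $(0,1)^l$. It is non-decreasing and $1$-Lipschitz in each variable. By Theorem 2, $J(u)\le\prod_iu_i$. Subscripts on $J$, and on $F$ below, denote partial derivatives.

**Lemma 4.** *For all $u\in(0,1)^l$ and $d\in\mathbb R^l$ we have $\sum_{i,j}\Sigma_{ij}J_{ij}(u)d_id_j\ge0$. Moreover, $\Gamma_\theta$ is convex.*

*Proof.* Let $F$ be the distribution function of $G$ and $\varphi_\Sigma$ its density. Then $F_{ij}\ge0$ for $i\ne j$. The density satisfies $\sum_j\Sigma_{ij}\partial_j\varphi_\Sigma(z)=-z_i\varphi_\Sigma(z)$. Setting $z_i=t_i$ and integrating over $z_j\le t_j$ for all $j\ne i$ gives
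$$F_{ii}+t_iF_i=-\sum_{j:\,j\ne i}\Sigma_{ij}F_{ij}.$$
With $t_i=\Phi^{-1}(u_i)$, the chain rule now yields
$$J_{ij}=\frac{F_{ij}}{\varphi(t_i)\varphi(t_j)}\quad(i\ne j),\qquad J_{ii}=\frac{F_{ii}+t_iF_i}{\varphi(t_i)^2}=-\sum_{j:\,j\ne i}\frac{\Sigma_{ij}F_{ij}}{\varphi(t_i)^2}.$$
Therefore
$$\sum_{i,j}\Sigma_{ij}J_{ij}d_id_j=-\sum_{i<j}\Sigma_{ij}F_{ij}\Big(\frac{d_i}{\varphi(t_i)}-\frac{d_j}{\varphi(t_j)}\Big)^2\ge0.$$
If all $t_i$ equal $t=\Phi^{-1}(\nu)$, the same formulas give $\Gamma_\theta''(\nu)=\varphi(t)^{-2}\sum_{i\ne j}(1-\Sigma_{ij})F_{ij}\ge0$. □

Let $X^1,\dots,X^l\in\{0,1\}^K$ be the rows of a random matrix whose $K$ columns are independent samples of $\mathcal D$.

**Lemma 5.** *For all $\kappa,\epsilon\in(0,1)$ there is a $\tau>0$, independent of $K$, such that every $h:\{0,1\}^K\to[0,1]$ with all influences at most $\tau$ satisfies*
$$\mathbb E\Big(\prod_{i=1}^l(Th)(X^i)\Big)\ge\Gamma_\theta(\mathbb E(h))-\epsilon.$$

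*Proof.* Put $\beta:=\epsilon/(4l)$ and $\tilde h:=\beta+(1-2\beta)Th$, so that $|\tilde h-Th|\le\beta$. Let $M_k\in[\beta,1-\beta]^l$ be the conditional expectation of $(\tilde h(X^1),\dots,\tilde h(X^l))$ given the first $k$ columns. The $i$-th entry of $M_k-M_{k-1}$ has the form $D^i_k=d^i_k\,(X^i_k-p)$, where $d^i_k$ depends only on the first $k-1$ columns.

Expand $J(M_k)$ around $M_{k-1}$ and condition on these columns. The linear term has mean zero. The quadratic term has mean $\frac{p(1-p)}2\sum_{i,j}\Sigma_{ij}J_{ij}(M_{k-1})d^i_kd^j_k$, which is non-negative by Lemma 4. The third derivatives of $J$ are bounded on $[\beta,1-\beta]^l$, and $D^1_k,\dots,D^l_k$ have the same distribution. Summing over $k$, we obtain
$$\mathbb E(J(M_K))\ge J(M_0)-c'\sum_{k=1}^K\mathbb E(|D^1_k|^3),$$
where $c'$ depends only on $l$, $\theta$ and $\epsilon$.

Let $h_k:=\sum_{S:\max S=k}\hat h(S)\phi_S$. Then $D^1_k=(1-2\beta)(Th_k)(X^1)$. Also $\|h_k\|_2^2\le\tau$ and $\sum_k\|h_k\|_2^2\le1$. Since $|D^1_k|\le1$, Theorem 3 gives
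$$\sum_k\mathbb E(|D^1_k|^3)\le\sum_k\|Th_k\|_{2+\delta}^{2+\delta}\le\sum_k\|h_k\|_2^{2+\delta}\le\tau^{\delta/2}.$$
Using $\prod_iu_i\ge J(u)$ and the Lipschitz property of $J$, we conclude that
$$\mathbb E\Big(\prod_i(Th)(X^i)\Big)\ge\mathbb E(J(M_K))-l\beta\ge\Gamma_\theta(\mathbb E(h))-2l\beta-c'\tau^{\delta/2}.$$
Choose $\tau$ with $c'\tau^{\delta/2}\le\epsilon/2$. □

### 5.2 Hypergraphs with Bounded Vertex Degree

**Lemma 6.** *Assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Let $\theta$ be as in Section 5.1, and let $\nu\in(0,1)$ satisfy*
$$\Delta\,\Gamma_\theta(\nu)\ge20\,l\,\nu\ln(e/\nu). \tag{11}$$
*Then no randomised polynomial-time algorithm for $(l,\Delta)$-hypergraphs has a ratio smaller than $(l-\theta)(1-\nu-10\cdot2^{-\Delta})$.*

*Proof.* By continuity we may assume that $\theta$ is rational and that (11) holds with $19$ in place of $20$. Let $\kappa>0$ be a small rational number. Put $\epsilon:=\Gamma_\theta(\nu)/4$, and take $\tau\le1$ from Lemma 5. We start from a unique game as in the UGC with $\zeta:=\kappa\tau\epsilon$.

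The vertex set $V$ consists of copies of the pairs $(b,\omega)\in W\times\{0,1\}^K$. The number of copies of $(b,\omega)$ is proportional to $\deg(b)\,p^{|\omega|}(1-p)^{K-|\omega|}$. Since $p$ is rational and $K$ is constant, $N:=|V|$ is polynomial in the size of the game. We may assume that $N$ exceeds any given constant. A random $l$-tuple of vertices is drawn as follows.

1. Choose $a\in U$ with probability proportional to its degree. Then choose $l$ independent uniform constraints $e_i=(a,b_i)$ at $a$.
2. Draw $X^1,\dots,X^l$. Obtain $\tilde X^i$ from $X^i$ by resampling each bit independently with probability $1-(1-\kappa)^2$.
3. For each $i$, independently choose a uniform copy of $(b_i,\tilde X^i\circ\pi_{e_i})$, where $(\omega\circ\pi)_k:=\omega_{\pi(k)}$.

Each entry of the tuple is uniformly distributed on $V$.

**Claim 5.** If the game has value at least $1-\zeta$, some set of $pN$ vertices misses the tuple with probability at most $3l\kappa$.

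*Proof of Claim 5.* For an optimal labelling $\sigma$, take all copies of the pairs $(b,\omega)$ with $\omega_{\sigma(b)}=1$. Column $\sigma(a)$ is not zero. So the tuple is hit whenever all $e_i$ are satisfied and no bit of this column is resampled. This fails with probability at most $l\zeta+2l\kappa$, which proves Claim 5.

**Claim 6.** If the game has value at most $\zeta$, every $I\subseteq V$ with $|I|\ge\nu N$ contains the tuple with probability at least $\Gamma_\theta(\nu)/2$.

*Proof of Claim 6.* Let $\chi_b(\omega)$ be the fraction of the copies of $(b,\omega)$ that lie in $I$. Let $h_a(\omega)$ be the average of $\chi_b(\omega\circ\pi_e)$ over the constraints $e=(a,b)$ at $a$. Then $\mathbb E_a\mathbb E(h_a)=|I|/N$, and the probability in question is $\mathbb E_a\mathbb E\big(\prod_i(T^2h_a)(X^i)\big)$.

Call $a$ *bad* if $\mathrm{Inf}_k(Th_a)>\tau$ for some $k$, and label each bad $a$ with such a $k$. By convexity, the average of $\mathrm{Inf}_{\pi_e^{-1}(k)}(T\chi_b)$ over $e=(a,b)$ exceeds $\tau$. By (4) we can label each $b$ at random so that label $j$ has probability at least $\kappa\,\mathrm{Inf}_j(T\chi_b)$. The expected fraction of satisfied constraints is at least $\kappa\tau\Pr(a\text{ is bad})$. Hence $\Pr(a\text{ is bad})\le\epsilon$.

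For all other $a$ we apply Lemma 5 to $Th_a$. Since $\Gamma_\theta$ is convex, non-decreasing and at most $1$, the probability in question is at least
$$\mathbb E_a\Gamma_\theta(\mathbb E(h_a))-2\epsilon\ge\Gamma_\theta(\nu)-2\epsilon.$$
This proves Claim 6.

Now draw $m:=\lfloor\Delta N/(6l)\rfloor$ independent tuples and take their underlying sets as edges. The number of tuples containing a given vertex is binomial with mean at most $\Delta/6$. It exceeds $\Delta$ with probability at most $(e/6)^\Delta\le2^{-\Delta}$, and in that case we call the vertex *heavy*. Deleting all edges which contain a heavy vertex leaves an $(l,\Delta)$-hypergraph.

Suppose the game has value at least $1-\zeta$. By Claim 5 and Markov's inequality, with probability at least $0.9$ the set of that claim misses at most $5\kappa\Delta N$ edges. Then $\mathrm{Opt}\le(p+5\kappa\Delta)N$.

Suppose the game has value at most $\zeta$. By Claim 6 and (11), the probability that some set of $\lceil\nu N\rceil$ vertices contains no sampled tuple is at most
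$$\Big(\frac e\nu\Big)^{\nu N+1}\exp\Big(-\frac{m\,\Gamma_\theta(\nu)}2\Big)\le\frac{e^2}\nu\exp\Big(-\frac7{12}N\nu\ln\frac e\nu\Big)\le0.1.$$
With probability at least $0.9$ there are at most $10\cdot2^{-\Delta}N$ heavy vertices. A hitting set of the final hypergraph, together with the heavy vertices, meets all sampled tuples. So $\mathrm{Opt}\ge(1-\nu-10\cdot2^{-\Delta})N$ with probability at least $0.8$.

Since $1/p=l-\theta$ and $\kappa$ is arbitrarily small, an algorithm with a ratio below the stated one would distinguish the two cases with bounded error. □

**Theorem 6.** *Assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. There is an absolute constant $c$ such that, for all fixed $l\ge2$ and $\Delta\ge\Delta_0$, every randomised polynomial-time algorithm for $(l,\Delta)$-hypergraphs has ratio at least*

*(i) $(l-1)(1-\mu)-c\,\mu\ln L$, if $l\ge L/(2\ln L)$, and in particular if $\mu\ge60/L$;*

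*(ii) $l-l\psi\big(1+c\,\frac lL\ln\frac Ll\big)$, if $\mu<60/L$.*

*Proof.* (i) First let $l\le L^2+1$. Take $\theta=1$, so that $\Gamma_\theta(\nu)=\nu^l$, and take $\nu:=\mu L^{3/(l-1)}<1$. Then $\Delta\nu^l=L^3\nu$. Since $\nu\ge\mu$,
$$20\,l\ln(e/\nu)\le20\,l\Big(1+\frac L{l-1}\Big)\le20\,l+40L\le L^3,$$
so (11) holds. As $3\ln L/(l-1)\le1$, we have $(l-1)(\nu-\mu)\le6\mu\ln L$. Also $10\,l\,2^{-\Delta}\le1/\Delta\le\mu$. So Lemma 6 gives (i) with $c=7$.

If $l>L^2+1$, we apply this bound to the subclass with edge size at most $l':=\lfloor L^2\rfloor+1$. Since $(l'-1)(1-e^{-L/(l'-1)})\ge L-1$, the ratio is at least $L-1-7\ln L$. This suffices, because $(l-1)(1-\mu)\le L$ and $\mu\ge\frac12$.

(ii) Here $l\le2L/\ln L$. Put $a:=l/L$ and $\eta:=a\ln(1/a)$. The function $a\ln(1/a)$ increases on $(0,1/e)$, so
$$\max\Big\{a,\frac{\ln L}L\Big\}\le\eta\le\frac{2\ln\ln L}{\ln L}. \tag{12}$$
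With $t_0$ from Lemma 1, set
$$\nu:=\bar\Phi(t_0),\qquad\theta:=(1+10\eta)\frac{l\,t_0^2}{2L}.$$
Then $\theta+l\nu\le(1+10\eta)\,l\psi$.

*Case 1: $\theta\le1$.* We have $\theta<l-1$, since $\theta=o(l)$. Let $\xi_0,\dots,\xi_l$ be independent standard normal variables, and let $\bar\xi$ be the average of $\xi_1,\dots,\xi_l$. The variables
$$G_i:=\sqrt{\frac\theta l}\,\xi_0+\sqrt{\frac{l-\theta}{l-1}}\,(\xi_i-\bar\xi)$$
have covariance matrix $\Sigma$. With probability at least $(a/4)^l$ we have $|\xi_i|\le a/3$ for all $i\ge1$, and then the second summand is at most $a$. Hence
$$\Gamma_\theta(\nu)=\Pr(G_i\le-t_0\text{ for all }i)\ge(a/4)^l\,\bar\Phi(t_1),\qquad t_1:=(t_0+a)\sqrt{l/\theta}.$$
Since $t_0\ge1$ and $a\le\eta=o(1)$,
$$\frac{t_1^2}2\le\frac{(1+a)^2}{1+10\eta}\,L\le(1-6\eta)L.$$
By (3), $\bar\Phi(t_1)\ge e^{-(1-6\eta)L}/L$. Moreover $(a/4)^l\ge a^{2l}=e^{-2\eta L}$. With (12) we get
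$$\Delta\,\Gamma_\theta(\nu)\ge e^{4\eta L}/L\ge L^3\ge20\,l.$$
This implies (11), as $\nu\ln(e/\nu)\le1$. By Lemma 6 the ratio is at least
$$l-\theta-l\nu-10\,l\,2^{-\Delta}\ge l-(1+11\eta)\,l\psi.$$

*Case 2: $\theta>1$.* Since $t_0^2\le2\ln L$, we have $l\ge L/(2\ln L)$, and so $\eta\ge1/(2\ln L)$. By (i) the saving is at most
$$1+(l-1)\mu+O(\mu\ln L)\le1+O(1/\ln L)\le1+O(\eta).$$
As $1<\theta\le(1+10\eta)\,l\psi$, this is at most $(1+O(\eta))\,l\psi$. □

Adding new vertices of degree one to short edges does not change $\mathrm{Opt}$. So Theorem 6 also holds for $l$-uniform hypergraphs.

**Corollary 1.** *Assume the UGC and $\mathcal{NP}\not\subseteq\mathcal{BPP}$. Let $S(l,\Delta)$ be the supremum of the savings of randomised polynomial-time algorithms for $(l,\Delta)$-hypergraphs. As $\Delta\to\infty$, the following hold.*

*(a) Uniformly in $l\ge2$,*
$$S(l,\Delta)=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\cdot\begin{cases}l\psi&\text{if }\mu<60/L,\\ 1+(l-1)\mu&\text{if }\mu\ge60/L.\end{cases}$$

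*(b) If $l=o\big(L/(\ln L\ln\ln L)\big)$, then*
$$S(l,\Delta)=\frac lL\Big(\ln L-\tfrac12\ln\ln L+1-\tfrac12\ln(4\pi)+o(1)\Big).$$

*(c) If $\mu\ge60/L$ and $\mu\ln L\to0$, then $l-S(l,\Delta)=(l-1)(1-\mu)+o(1)$.*

*Proof.* For $\mu<60/L$, Theorems 4 and 6(ii) and (12) give $S=(1+O(\eta))\,l\psi$. This proves the first half of (a). Under the assumption of (b) we have $\mu<60/L$ and $\eta=o(1/\ln L)$, so (b) follows from Lemma 1.

For $\mu\ge60/L$, Theorems 5 and 6(i) give $S=1+(l-1)\mu+O(\mu\ln L+1/l)$. With (7) this proves (c) and the second half of (a). □

*Remark 3.* Let $L/(2\ln L)\le l\le L^2$. Repeat the sampling step of Lemma 6 with independent uniform entries and the $\nu$ from the proof of Theorem 6(i). Discard the tuples with a repeated entry, whose expected number is bounded independently of $N$. The resulting hypergraph is $l$-uniform, so its LP value is at most $N/l$. With positive probability, $\mathrm{Opt}\ge(1-\nu-10\cdot2^{-\Delta})N-o(N)$ as $N\to\infty$. Thus the LP has integrality gap at least $l(1-\mu)-O(\mu\ln L)$. In the range of Corollary 1(c), the ratio of Theorem 5 lies below this gap by $1-o(1)$.

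## 6 Further Work

For $\mu\ge60/L$ our upper and lower bounds differ by $O(\mu\ln\ln\Delta+1/l)$. This is negligible compared with the saving, but it is unbounded when $l=\Omega(\ln\Delta)$, and it would be interesting to close the gap. We have made no attempt to keep $\Delta_0$ small, so the best ratios for small degrees remain open. It is also natural to ask whether rule R2 can be derandomised or carried over to multicovering.
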